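\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{\it Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\MB{\mathbb{M}}
\def\FC{\mathcal{F}}
\def\AC{\mathcal{A}}
\def\SC{\mathcal{S}}
\def\hth{\hat{\theta}}
\def\hvar{\hat{\varphi}}
\def\hmu{\hat{\mu}}
\def\hG{\hat{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dynamic duality in utility maximization\\ without the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a market driven by an It\^o-L\'evy process, a theorem of \O ksendal and Sulem
makes two identifications:
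\begin{enumerate}
\item[(i)] the adjoint process of the utility maximization problem is the density
process of an optimal martingale measure;
\item[(ii)] the adjoint process of the dual problem is an optimal wealth process.
\end{enumerate}
It assumes square integrable solutions of the constrained adjoint equations, and
admissibility of the controls built from them.

In the first part we prove this theorem, under the same hypotheses, from the product
rule and Fenchel's inequality. We also derive the adjoint constraints from
optimality, under a perturbation condition in the primal case and integrability
conditions in the dual case. One explicit perturbation gives the dual constraint, for
any L\'evy measure and with no nondegeneracy assumption.

In the second part we deduce the robust version of the theorem. Its admissibility
condition, which is imposed in all scenarios at once, allows only the zero portfolio.
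If admissibility is imposed scenario by scenario, both identifications remain valid,
but an example shows that the saddle point conclusion can fail.
\end{abstract}

\section{Introduction}

The aim of this note is to give a short and self-contained proof of the dynamic
duality theorem of \O ksendal and Sulem \cite[Theorem 2.8]{OS} and of its robust
form \cite[Theorem 3.5]{OS}.

We begin with the static picture. Let $U:(0,\infty)\to\RB$ be strictly increasing,
strictly concave and $C^1$, with $U'(0^+)=\infty$ and $U'(\infty)=0$. Its conjugate
$V(g)=\sup_{z>0}\{U(z)-zg\}$ is convex, decreasing and $C^1$, and $-V'$ is the
inverse function of $U'$. Fenchel's inequality reads
\begin{equation}\label{fenchel}
U(z)\le V(g)+zg\;;\quad z,g>0,\qquad\text{with equality if } g=U'(z).
\end{equation}
The primal problem is to maximize $E[U(X(T))]$ over wealth processes $X$. The dual
problem is to minimize $E[V(G(T))]$ over densities $G$ of equivalent local martingale
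measures (ELMM), scaled to a given initial value. Under suitable conditions the
optimizers satisfy $\hG(T)=U'(\hat X(T))$; see \cite{HP,KLSX,KS}.

Each of the two problems has an adjoint process, $p_1$ and $p_2$ respectively, which
solves a backward stochastic differential equation (BSDE) with a constraint. The
theorem of \cite{OS} states that
\begin{equation}\label{dyn}
\hG(t)=p_1(t),\qquad \hat X(t)=p_2(t)\;;\quad t\in[0,T],
\end{equation}
provided the controls read off from these BSDEs are admissible. Its proof first
characterizes the optimizers of each problem by a forward-backward system. This step
uses a necessary maximum principle, a sufficient maximum principle and a Lagrange
multiplier process. Each system is then transformed into the other.

None of these tools is needed. The primal constraint says that $p_1$ is a density
process, and the dual constraint says that $p_2$ is a wealth process. In both cases the
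terminal condition is the case of equality in \eqref{fenchel}, and optimality
follows. This is the proof of Theorem \ref{main} below.

The constraints are part of the statement in \cite{OS}, where they are justified by
the necessary maximum principle. We replace that step as well, under conditions (P)
and (D) below, which Remark \ref{rem:hyp} compares with the assumptions of
\cite{OS}. The delicate case is the dual one. There a perturbation must preserve the
martingale condition and keep the density positive across all jumps. We write down a
single perturbation, a weighted projection, which does both. Its first variation is
the integral of a square, and the vanishing of that square is the constraint. Since
we move along a segment of densities, no stochastic differential equation has to be
differentiated.

Section \ref{sec:robust} treats model uncertainty. We prove the robust theorem as
stated in \cite{OS}, but we also show that its admissible class is $\{0\}$. For this
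reason we prove \eqref{dyn} for the larger class of portfolios that are admissible in
the scenario at hand. For that class the saddle point assertion is false (Example
\ref{ex:saddle}).

Several ingredients are known. The verification argument of Proposition
\ref{prop:ver} is the classical one of Karatzas, Lehoczky, Shreve and Xu \cite{KLSX};
see also \cite{HP,KS}. Proposition \ref{prop:primal} follows the variational argument
of \cite[Theorem 3.1]{HHIRZ}; for jump diffusions see \cite{SST}. Stopped
perturbations of the dual control go back to \cite{KLSX,CK}. First order inequalities
for densities, and the replicability of $-V'(\hG(T))$ in semimartingale markets, are
treated in \cite{GR}. The closest later results are those of Li and Zheng \cite{LZ}
and Wiedermann \cite{W}. They obtain dynamic duality with portfolio constraints in
Brownian markets with invertible volatility, again through maximum principles, which
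they prove by differentiating stochastic exponentials with respect to the control.
What this note adds is the direct route to \eqref{dyn}, the perturbation
\eqref{eta}, and the analysis of the robust statement.

\section{Dynamic duality in a fixed model}
\subsection{Portfolios, scenarios and adjoint constraints}

We work on a filtered probability space satisfying the usual conditions, with $\FC_0$
trivial. It carries a Brownian motion $B$ and an independent compensated Poisson
random measure $\tilde N$ with L\'evy measure $\nu$ on $\RB_0=\RB\setminus\{0\}$. To
treat the two noises together, we regard a pair $h=(q,r(\cdot))$ as the function on
$\RB$ which equals $q$ at $0$ and $r$ on $\RB_0$. We write $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the inner product and norm of $L^2(m)$, where $m=\delta_0+\nu$, and
we put
$$h\,dW:=q(t)\,dB(t)+\int_{\RB_0}r(t,\zeta)\,\tilde N(dt,d\zeta).$$
Let $H^2$ be the space of predictable $h$ with $E\int_0^T\|h\|^2dt<\infty$, and
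$\SC^2$ the space of c\`adl\`ag adapted $Y$ with $E[\sup_{t\le T}Y(t)^2]<\infty$. We
write $Y_-(t)=Y(t^-)$. Identities between integrands hold $dt\times dP$-a.e.

The market consists of a bond with price $1$ and a risky asset with price
\begin{equation}\label{S}
dS=S_-(b\,dt+\Sigma\,dW),\qquad S(0)>0.
\end{equation}
Here $\Sigma=(\sigma,\gamma)\in H^2$, $\gamma>-1$, and $b$ is predictable with
$E\int_0^T|b|\,dt<\infty$.

Given $x>0$, a predictable $S$-integrable portfolio $\varphi$ has wealth
$X^x_\varphi=x+\int_0^\cdot\varphi\,dS$. It is \emph{admissible}, written
$\varphi\in\AC(x)$, if
\begin{equation}\label{adm}
X^x_\varphi>0,\qquad E\int_0^T\varphi^2S^2(b^2+\|\Sigma\|^2)\,dt<\infty,\qquad
U'(X^x_\varphi(T))\in L^2(P).
\end{equation}
Then $X^x_\varphi\in\SC^2$ by Doob's inequality, so this is the class of
\cite[Definition 2.1]{OS}.

The set $\Theta$ of \emph{scenarios} consists of all
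$\theta=(\theta_0,\theta_1)\in H^2$ such that
\begin{equation}\label{theta}
\theta_1>-1,\qquad b+\ip{\Sigma}{\theta}=0.
\end{equation}
Given $y>0$, the density $G=G^y_\theta$ is the unique solution of
\begin{equation}\label{G}
dG=G_-\,\theta\,dW,\qquad G(0)=y.
\end{equation}
It is a local martingale with $G>0$ and $G_->0$. In \cite[Remark 2.2]{OS} the measures
$G^1_\theta(T)\,dP$ are taken to be ELMMs, so that the densities are true
martingales. We mention this property wherever we use it. All results hold whether or
not it is included in the definition of $\Theta$.

The primal and dual problems are
$$\sup_{\varphi\in\AC(x)}E[U(X^x_\varphi(T))]\qquad\text{and}\qquad
\inf_{\theta\in\Theta}E[V(G^y_\theta(T))].$$
Every increasing concave $C^1$ function $f$ on $(0,\infty)$ satisfies
\begin{equation}\label{bounds}
f(1)-f'(z)\le f(z)\le f(1)+f'(1)z .
\end{equation}
Taking $f=U$ and $f=-V$, we see that the first expectation is finite and that the
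second is well defined in $(-\infty,\infty]$.

The \emph{adjoint processes} of $\hvar\in\AC(x)$ and of $\hth\in\Theta$ are solutions
$(p_i,h_i)\in\SC^2\times H^2$, where $h_i=(q_i,r_i)$, of
\begin{align}
dp_1&=h_1\,dW, & p_1(T)&=U'(X^x_{\hvar}(T)),\label{B1}\\
dp_2&=-\ip{\hth}{h_2}\,dt+h_2\,dW, & p_2(T)&=-V'(G^y_{\hth}(T)).\label{B2}
\end{align}
As in \cite[Theorem 2.8]{OS}, they are taken as given. Their \emph{constraints} are
\begin{align}
&b\,p_1+\ip{\Sigma}{h_1}=0,\label{C1}\\
&h_2=K\Sigma\quad\text{for a real predictable process $K$, with $K=0$ where
$\Sigma=0$.}\label{C2}
\end{align}
Thus $K=q_2/\sigma$ where $\sigma\neq0$, and $K=r_2/\gamma$ where $\gamma\ne0$. In view
of \eqref{theta}, the constraint \eqref{C2} turns the dynamics in \eqref{B2} into
\begin{equation}\label{B2c}
dp_2=K(b\,dt+\Sigma\,dW).
\end{equation}
This is the form in which the constrained dual BSDE appears in
\cite[(2.18)--(2.20)]{OS}.

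We need three auxiliary results. The first suffices for the theorem as stated in
\cite{OS}. The other two derive the constraints from optimality. The proofs use two
elementary lemmas, which are proved in Appendix \ref{app}.

\begin{proposition}[Verification]\label{prop:ver}
Let $\varphi\in\AC(x)$, $\theta\in\Theta$, $X=X^x_\varphi$ and $G=G^y_\theta$. Then
\begin{equation}\label{weak}
E[U(X(T))]\le E[V(G(T))]+xy .
\end{equation}
If $G$ is a martingale and $G(T)=U'(X(T))$, then equality holds. In that case
$\varphi$ is optimal for the initial value $x$, and $\theta$ is optimal for the
initial value $y$.
\end{proposition}

\dproof
The drift of the positive process $XG$ is $\varphi SG(b+\ip{\Sigma}{\theta})=0$. Hence
$E[X(T)G(T)]\le xy$ by Lemma \ref{lem:prod}(a), and \eqref{fenchel} gives \eqref{weak}.

If $G$ is a martingale with $G(T)=U'(X(T))$, then $G\in\SC^2$ by \eqref{adm} and Doob's
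inequality. So $E[X(T)G(T)]=xy$ by Lemma \ref{lem:prod}(b). Since \eqref{fenchel} is now
an equality, so is \eqref{weak}. As \eqref{weak} holds for all pairs, both members of
a pair that gives equality are optimal.
\fproof

\begin{proposition}[The primal constraint]\label{prop:primal}
Let $\hvar\in\AC(x)$ be optimal and let $(p_1,h_1)$ solve \eqref{B1}. Assume:
\begin{enumerate}
\item[\rm(P)] for all $t<T$ and $A\in\FC_t$, we have
$\hvar+\varepsilon\chi_{(t,T]\times A}\in\AC(x)$ when $|\varepsilon|$ is small enough.
\end{enumerate}
Then \eqref{C1} holds.
\end{proposition}

\dproof
Put $\Gamma=\int_0^\cdot\chi_{(t,T]\times A}\,dS$ and
$D=S_-(b\,p_{1-}+\ip{\Sigma}{h_1})$. Condition (P) with $t=0$ and $A=\Omega$ gives
$E\int_0^TS^2(b^2+\|\Sigma\|^2)\,ds<\infty$. Hence $\Gamma\in\SC^2$ and
$D\in L^1(ds\times dP)$. Apply Lemma \ref{lem:var} to $U$ at $X^x_{\hvar}(T)$, in the two
directions $\pm\varepsilon\Gamma(T)$, and then apply Lemma \ref{lem:prod}(b). This gives
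$$0=E[p_1(T)\Gamma(T)]=E\Big[\chi_A\int_t^TD\,ds\Big].$$
The sets $(t,T]\times A$ form a $\pi$-system generating the predictable $\sigma$-field
of $(0,T]\times\Omega$. Since $D$ is predictable, $D=0$.
\fproof

\begin{proposition}[The dual constraint]\label{prop:dual}
Let $\hth\in\Theta$ be optimal for the initial value $y$, put $\hG=G^y_{\hth}$, and let
$(p_2,h_2)$ solve \eqref{B2}. Assume:
\begin{enumerate}
\item[\rm(D)] $\hG\in\SC^2$, and $V(G^y_\theta(T))$ is integrable for every
$\theta\in\Theta$.
\end{enumerate}
Then \eqref{C2} holds.
\end{proposition}

\dproof
Write $h=h_2$. Let $c(t,0)=1$, and $c(t,\zeta)=1\wedge(1+\hth_1(t,\zeta))$ for
$\zeta\neq0$. With absolute values taken pointwise in $\zeta$, and with $0/0=0$, define
the predictable processes
\begin{equation}\label{eta}
w=\frac{c}{1+|h|+|\Sigma|},\qquad K=\frac{\ip{wh}{\Sigma}}{\ip{w\Sigma}{\Sigma}},\qquad
\eta=\frac{w\,(h-K\Sigma)}{1+|K|}.
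\end{equation}
Then $0<w\le1$ and $\ip{\eta}{\Sigma}=0$. Consequently
\begin{equation}\label{square}
\ip{\eta}{h}=\frac1{1+|K|}\int_\RB w\,(h-K\Sigma)^2\,dm\;\ge\;0 .
\end{equation}
Moreover $|\eta|\le w(|h|+|\Sigma|)$, so $\eta\in H^2$ and $|\eta|<c$. Therefore
$\hth+\lambda\eta\in\Theta$ for every predictable process $\lambda(t)$ with values in
$[0,1]$.

For $n\ge1$ let $\tau_n=T\wedge\inf\{t:G^y_{\hth+\eta}(t)>n\hG(t)\}$. Almost surely,
$\tau_n=T$ for large $n$. Let $G^n$ be the density of
$\hth+\chi_{[0,\tau_n]}\eta$. The ratio $G^n/\hG$ is at most $n$ before $\tau_n$ and is
constant from $\tau_n$ on. A jump at $\tau_n$ multiplies it by
$1+\eta/(1+\hth_1)<2$. Hence $G^n\le2n\hG$, and $G^n$ is a martingale in $\SC^2$.

For $0<\varepsilon\le1$, the mixture $M=(1-\varepsilon)\hG+\varepsilon G^n$ solves
\eqref{G} with $\theta=\hth+\lambda\eta$, where
$\lambda=\chi_{[0,\tau_n]}\,\varepsilon G^n_-/M_-\in[0,1]$. So $M$ competes with $\hG$
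in the dual problem. Lemma \ref{lem:var} with $f=-V$, followed by Lemma
\ref{lem:prod}(b) for the products $p_2G^n$ and $p_2\hG$, gives
$$0\ge E\big[p_2(T)(G^n(T)-\hG(T))\big]=E\int_0^{\tau_n}G^n\,\ip{\eta}{h}\,dt .$$
By \eqref{square}, $h=K\Sigma$ on $[0,\tau_n]$. Now let $n\to\infty$.
\fproof

\begin{remark}\label{rem:hyp}\rm
Condition (P) is a special case of the perturbation assumptions of the necessary
maximum principle \cite[Theorem A.2]{OS}. The second part of (D) follows, by
\eqref{bounds}, from assumption (A.7) of \cite{OS}, which here says that
$V'(G^y_\theta(T))\in L^2(P)$ for all $\theta\in\Theta$. The first part of (D) holds
whenever \cite[Theorem 2.8 b)]{OS} applies. Indeed, as the proof below shows, $\hG$ is
then a martingale with terminal value $U'(X^x_{\hvar}(T))\in L^2(P)$.
\end{remark}

\subsection{Passing between optimal portfolio and optimal scenario}

We can now prove the main result. With the first alternative in each part, it is
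\cite[Theorem 2.8]{OS}.

\begin{theorem}\label{main}
{\bf a)} Let $\hvar\in\AC(x)$ be optimal for the primal problem, and let $(p_1,h_1)$
solve \eqref{B1}. Assume either the constraint \eqref{C1} or condition {\rm(P)}. Put
$$\hth=h_1/p_{1-},$$
and suppose that $\hth\in H^2$ and $\hth_1>-1$. Then $\hth$ belongs to $\Theta$ and is
optimal for the dual problem with initial value $y=p_1(0)$. Furthermore,
$$G^y_{\hth}(t)=p_1(t)\;;\quad t\in[0,T],\qquad\text{and so}\quad
G^y_{\hth}(T)=U'(X^x_{\hvar}(T)).$$

\noindent{\bf b)} Let $\hth\in\Theta$ be optimal for the dual problem with initial value
$y$, its density being a martingale, and let $(p_2,h_2)$ solve \eqref{B2}. Assume
either the constraint \eqref{C2} or condition {\rm(D)}, which implies it. Put
$$\hvar=K/S_-,\qquad x=p_2(0),$$
and suppose that $\hvar\in\AC(x)$. Then $\hvar$ is optimal for the primal problem with
initial value $x$. Furthermore,
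$$X^x_{\hvar}(t)=p_2(t)\;;\quad t\in[0,T],\qquad\text{and so}\quad
X^x_{\hvar}(T)=-V'(G^y_{\hth}(T)).$$
In both parts, the pair $(\hvar,\hth)$ gives equality in \eqref{weak}.
\end{theorem}

\dproof
By Propositions \ref{prop:primal} and \ref{prop:dual}, the relevant constraint holds
under either alternative.

{\bf a)} The martingale $p_1$ has a positive terminal value, so $p_1>0$ and $p_{1-}>0$.
Dividing \eqref{C1} by $p_{1-}$ shows that $\hth\in\Theta$. Equation \eqref{B1} reads
$dp_1=p_{1-}\hth\,dW$, so $p_1=G^y_{\hth}$. This density is a martingale with terminal
value $U'(X^x_{\hvar}(T))$, and Proposition \ref{prop:ver} applies.

{\bf b)} Equation \eqref{B2c} reads $dp_2=\hvar\,dS$, so $p_2=X^x_{\hvar}$. The terminal
condition in \eqref{B2} becomes $G^y_{\hth}(T)=U'(X^x_{\hvar}(T))$, and Proposition
\ref{prop:ver} applies.
\fproof

\begin{example}\rm
Optimality alone does not imply \eqref{C1}, so the alternative in part a) cannot be
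omitted. Take $\sigma=0$, $\gamma(t,\zeta)=\zeta$, $\nu(d\zeta)=e^{-\zeta}d\zeta$ on
$(0,\infty)$, and $b=-1/2$. The scenario $(0,1/2)$ defines an ELMM. For an admissible
$\varphi$ with wealth $X$, the expected number of jumps that make $X$ nonpositive is
$$0=E\int_0^T\chi_{\{\varphi<0\}}\exp\big(-X_-/|\varphi S_-|\big)\,dt .$$
Hence $\varphi\ge0$ and $E[X(T)]\le x$. By Jensen's inequality $\hvar=0$ is optimal. Its
adjoint process is $p_1=U'(x)$, $h_1=0$. Thus \eqref{C1} fails, and
$\hth=0\notin\Theta$.
\end{example}

\section{Duality under model uncertainty}\label{sec:robust}

We now apply Theorem \ref{main} to a family of markets with perturbed drift.

\subsection{The perturbed markets and the two robust problems}

Let $\MB$ be the set of predictable $\mu$ with $E\int_0^T|\mu|\,dt<\infty$. Replacing $b$
by $b+\mu$ gives the price $S_\mu=S\exp(\int_0^\cdot\mu\,dt)$. We denote the wealth
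processes, admissible portfolios and scenarios of this market by
$X^x_{\varphi,\mu}$, $\AC_\mu(x)$ and $\Theta_\mu$. Let $\rho:\RB\to\RB$ be convex and
$C^1$, with $\rho\ge\rho(0)=0$. Put $R(\mu)=E\int_0^T\rho(\mu)\,dt$ and
$$I(\varphi,\mu)=E[U(X^x_{\varphi,\mu}(T))]+R(\mu),\qquad
J(\theta,\mu)=-E[V(G^y_\theta(T))]-R(\mu).$$

The \emph{robust dual problem} is to maximize $J$ over
$\Lambda=\{(\theta,\mu):\mu\in\MB,\ \theta\in\Theta_\mu\}$. The \emph{robust primal
problem} of \cite[(3.5)--(3.7)]{OS} uses the class
$\AC_*(x)=\bigcap_{\mu\in\MB}\AC_\mu(x)$. It asks for
$(\hvar,\hmu)\in\AC_*(x)\times\MB$ with
\begin{equation}\label{game}
\inf_{\mu\in\MB}\,\sup_{\varphi\in\AC_*(x)}I(\varphi,\mu)=I(\hvar,\hmu)
=\sup_{\varphi\in\AC_*(x)}\,\inf_{\mu\in\MB}I(\varphi,\mu).
\end{equation}

\begin{proposition}[Admissibility in all scenarios]\label{prop:zero}
Up to $dt\times dP$-null sets, $\AC_*(x)=\{0\}$.
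\end{proposition}

\dproof
Clearly $0\in\AC_*(x)$. If $\varphi$ is not a.e.\ zero, then for some $\delta>0$ the
predictable set $C=\{|\varphi|S_-\ge\delta,\ |b|\le1/\delta\}$ has positive measure. The
measure $dt\times dP$ has no atoms on the predictable $\sigma$-field. So there is a
predictable $\mu\ge0$, vanishing outside $C$, which is integrable but not square
integrable. Since $S_\mu\ge S$,
$$E\int_0^T\varphi^2S_\mu^2(b+\mu)^2dt\ge\delta^2E\int_0^T\chi_C\,(b+\mu)^2dt=\infty .$$
Thus $\varphi\notin\AC_\mu(x)$.
\fproof

To include nonzero portfolios, we shall use the condition
\begin{equation}\label{upper}
\hvar\in\AC_{\hmu}(x),\qquad
I(\hvar,\hmu)\le\inf_{\mu\in\MB}\,\sup_{\varphi\in\AC_\mu(x)}I(\varphi,\mu).
\end{equation}
Every solution of \eqref{game} satisfies it, because $\AC_*(x)\subset\AC_\mu(x)$. So
does every admissible pair attaining the upper value on the right of \eqref{upper}.

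\subsection{Passing between the two robust problems}

The next result contains \cite[Theorem 3.5]{OS}. The existence of an ELMM for $S$,
which is used only in its last assertion, is a standing assumption of
\cite[Section 1]{OS}.

\begin{theorem}\label{robust}
{\bf (i) Primal to dual.} Let $(\hvar,\hmu)$ solve \eqref{game}, or more generally
satisfy \eqref{upper}. Let $(p_1,h_1)$ solve \eqref{B1} and \eqref{C1} in the market
$S_{\hmu}$. Put $\hth=h_1/p_{1-}$, and suppose that $\hth\in H^2$ and $\hth_1>-1$. Then
$(\hth,\hmu)$ solves the robust dual problem with $y=p_1(0)$, and
$$G^y_{\hth}(t)=p_1(t)\;;\quad t\in[0,T],\qquad
G^y_{\hth}(T)=U'(X^x_{\hvar,\hmu}(T)).$$

\noindent{\bf (ii) Dual to primal.} Let $(\hth,\hmu)\in\Lambda$ solve the robust dual
problem, its density $\hG=G^y_{\hth}$ being a martingale. Let $(p_2,h_2)$ solve
\eqref{B2} with the constraint
\begin{equation}\label{C3}
\hG_-h_2+\rho'(\hmu)\Sigma=0 ,
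\end{equation}
so that \eqref{C2} holds with $K=-\chi_{\{\Sigma\ne0\}}\,\rho'(\hmu)/\hG_-$. Put
$\hvar(t)=K(t)/S_{\hmu}(t^-)$ and $x=p_2(0)$. If $\hvar\in\AC_{\hmu}(x)$, then $\hvar$
maximizes $I(\cdot,\hmu)$ over $\AC_{\hmu}(x)$, and
$$X^x_{\hvar,\hmu}(t)=p_2(t)\;;\quad t\in[0,T],\qquad
X^x_{\hvar,\hmu}(T)=-V'(\hG(T)).$$
If moreover $\hvar\in\AC_*(x)$ and $S$ admits an ELMM, then $(\hvar,\hmu)$ solves
\eqref{game}.
\end{theorem}

\dproof
{\bf (i)} The proof of Theorem \ref{main} does not use optimality once the constraint
is given. Applied in the market $S_{\hmu}$, part a) of that proof yields
$(\hth,\hmu)\in\Lambda$, the two identities, and equality in \eqref{weak}. For any
$(\theta,\mu)\in\Lambda$, we combine this equality with \eqref{upper} and with
\eqref{weak} in the market $S_\mu$:
$$xy-J(\hth,\hmu)=I(\hvar,\hmu)\le\sup_{\varphi\in\AC_\mu(x)}I(\varphi,\mu)
\le xy-J(\theta,\mu).$$

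{\bf (ii)} Part b) of the same proof, in the market $S_{\hmu}$, yields everything except
the last assertion. Suppose that $\hvar\in\AC_*(x)$. Then $K=0$ by Proposition
\ref{prop:zero}. On $\{\Sigma\neq0\}$ this gives $\rho'(\hmu)=0$, and hence
$\rho(\hmu)=0$ by convexity. Next, the process
$$\int_0^\cdot\chi_{\{\Sigma=0\}}\,dS=\int_0^\cdot\chi_{\{\Sigma=0\}}\,Sb\,dt$$
is a continuous local martingale of finite variation under an ELMM, so it vanishes. On
$\{\Sigma=0\}$ we therefore have $b=0$, and $\hth\in\Theta_{\hmu}$ forces $\hmu=0$
there. Thus $R(\hmu)=0$. Since $\AC_*(x)=\{0\}$ and $I(0,\mu)=U(x)+R(\mu)$, all three
members of \eqref{game} equal $U(x)$.
\fproof

\subsection{An illustrating example}

In Theorem \ref{robust}(ii), the condition $\hvar\in\AC_{\hmu}(x)$ does not make
$(\hvar,\hmu)$ a saddle point, even against bounded perturbations under which $\hvar$
stays admissible.

\begin{example}\label{ex:saddle}\rm
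Let $N$ be a Poisson process with intensity $1$, so that $\nu=\delta_1$. Take
$$\sigma=0,\quad\gamma=1,\quad b=\tfrac56,\quad S(0)=y=1,\quad U=\ln,\quad
\rho(\mu)=6\mu^2 .$$
The scenario $(0,-5/6)$ defines an ELMM for $S$. On $\Lambda$ we have
$\mu=-5/6-\theta_1$. Since $V(g)=-\ln g-1$,
$$-J(\theta,\mu)=-1+E\int_0^T\Big\{\tfrac12\theta_0^2+\theta_1-\ln(1+\theta_1)
+6\big(\tfrac56+\theta_1\big)^2\Big\}dt .$$
The integrand is convex and its gradient vanishes at $\hth=(0,-2/3)$. Hence
$(\hth,\hmu)$ is optimal, with $\hmu=-1/6$ and $\hG(t)=3^{-N(t)}e^{2t/3}$. The pair
$p_2=1/\hG$, $h_2=(0,2p_{2-})$ solves \eqref{B2} and \eqref{C3}. It gives $x=1$ and
$$\hvar(t)=2\,(3/2)^{N(t^-)}e^{-t/3},\qquad \hvar\in\AC_{\hmu}(1).$$

Let $\tau$ be the first jump time of $N$. For $a\ge0$, put $\mu_a=-1/6-a$ on $[0,\tau]$
and $\mu_a=1/6$ afterwards. Before $\tau$ we have $S_{\mu_a}(t)=e^{-(1/3+a)t}$, and the
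wealth of $\hvar$ is the decreasing function
$$\xi_a(t)=1-\frac{2+6a}{2+3a}\big(1-e^{-(2/3+a)t}\big).$$
From $\tau$ on, the price moves only by upward jumps. Since
$0<\hvar(t)S_{\mu_a}(t^-)\le2\cdot3^{N(t^-)}$, it follows that
$$\xi_a(T)\le X^1_{\hvar,\mu_a}(t)\le3^{N(T)}\;;\quad t\in[0,T].$$
Now $\xi_0(T)=e^{-2T/3}>0$, while $\xi_a(T)\to-1$ as $a\to\infty$. Let $a^*>0$ be the
first zero of $a\mapsto\xi_a(T)$. For $a<a^*$ the bounds above show that
$\hvar\in\AC_{\mu_a}(1)$. As $P(\tau>T)=e^{-T}$, they also give
$$I(\hvar,\mu_a)\le e^{-T}\ln\xi_a(T)+T\ln3+6T\big(\tfrac16+a^*\big)^2
\;\longrightarrow\;-\infty\qquad\text{as } a\uparrow a^* .$$
But $I(\hvar,\hmu)$ is finite. So $\hmu$ does not minimize $I(\hvar,\cdot)$.
\end{example}

\appendix
\section{Two elementary lemmas}\label{app}

Both lemmas are standard. We include their proofs for completeness.

\begin{lemma}[Expectation of a product]\label{lem:prod}
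Let $dY=\alpha\,dt+k\,dW$ and $dZ=\beta\,dt+\ell\,dW$, where the coefficients are
predictable and $\int_0^T(|\alpha|+|\beta|+\|k\|^2+\|\ell\|^2)\,dt<\infty$ a.s. Let
$D=Y\beta+Z\alpha+\ip{k}{\ell}$ be the drift of $YZ$.
\begin{enumerate}
\item[\rm(a)] If $D=0$ and $YZ\ge0$, then $E[Y(T)Z(T)]\le Y(0)Z(0)$.
\item[\rm(b)] If $Y,Z\in\SC^2$, and $D$ is nonnegative or $dt\times dP$-integrable, then
$$E[Y(T)Z(T)]=Y(0)Z(0)+E\int_0^TD\,dt .$$
\end{enumerate}
\end{lemma}

\dproof
By the product rule, $YZ-\int_0^\cdot D\,dt$ is a local martingale. Along a localizing
sequence $(T_j)$ we have
$$E[(YZ)(T\wedge T_j)]=Y(0)Z(0)+E\int_0^{T\wedge T_j}D\,dt .$$
In case (a), use Fatou's lemma. In case (b), the random variables on the left are
dominated by $\sup|Y|\sup|Z|\in L^1(P)$. On the right, use monotone or dominated
convergence.
\fproof

\begin{lemma}[First order inequality]\label{lem:var}
Let $f$ be concave and $C^1$ on $(0,\infty)$. Let $F_0,F_1$ be positive random variables
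such that $f(F_0)$ and $f(F_1)$ are integrable, and put
$F_\varepsilon=F_0+\varepsilon(F_1-F_0)$. If $E[f(F_\varepsilon)]\le E[f(F_0)]$ for all
$\varepsilon\in(0,1]$, then
$$E[f'(F_0)(F_1-F_0)]\le0 .$$
\end{lemma}

\dproof
The quotients $(f(F_\varepsilon)-f(F_0))/\varepsilon$ have nonpositive expectation. By
concavity they increase, as $\varepsilon\downarrow0$, from the integrable variable
$f(F_1)-f(F_0)$ to $f'(F_0)(F_1-F_0)$. Apply monotone convergence.
\fproof

\end{document}
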